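# Matching Complexity Bounds for the Matrix Square Root Parameterization in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cholesky and matrix square root parameterizations of black-box variational inference (BBVI) obey the same gradient variance bound. We ask whether they are equally easy to optimize. On strongly log-concave, log-smooth targets, this is the case only when the base distribution is Gaussian. Let $d$ be the dimension, $\kappa>1$ the condition number, and $\eta$ the squared Wasserstein distance from the base to the nearest Gaussian. Polynomially many gradient queries bring the matrix square root objective within $(\kappa-1)\eta d/2+\varepsilon$ of its optimum. For every non-Gaussian base, improving this by a factor depending only on $\kappa$ takes $e^{\Omega(d)}$ queries. For Student-$t$ bases with $\nu\to\infty$ degrees of freedom, the query threshold is exactly $(1+o(1))\,3(\kappa-1)d/(16\nu^2)$, while the best gap attainable in polynomial time has order $d/\nu$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

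## 1. Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) fits an approximate posterior using pointwise evaluations of the model. Its most studied version fits the law of $m+Cu$, where $u$ has independent coordinates drawn from a fixed base distribution, such as a Gaussian or a Student-$t$.

The scale $C$ may be triangular (the *Cholesky* parameterization) or unrestricted (the *matrix square root* parameterization). Kim et al. (2023a) prove the same gradient variance bound for both, and list the inability to separate them as a limitation. For the Cholesky parameterization, such bounds have since led to polynomial-time convergence on strongly log-concave targets (Kim et al., 2023b).

An unrestricted scale is a Cholesky factor times an orthogonal matrix. That extra factor has no effect on a Gaussian base. For any other base, it changes the variational distribution while preserving its mean, covariance, and entropy. This raises the following question:

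> *Given that its gradients satisfy the same variance bound, can the matrix square root parameterization be optimized as efficiently as the Cholesky parameterization?*

The answer is no, for every non-Gaussian base and every algorithm, even if the condition number is arbitrarily close to one. Our results also locate the accuracy at which the difficulty begins.

- ❶ We give an algorithm that reaches a gap of $(\kappa-1)\eta d/2+\varepsilon$ with polynomially many queries (Theorem 1).
- ❷ We prove exponential query lower bounds.
  - Theorem 2 covers every base and matches Theorem 1 up to the factor $(\sqrt\kappa+1)^2$.
  - Theorem 3 matches the constant exactly, for every $\kappa$, for Student-$t$ bases as $\nu\to\infty$.
- ❸ For Student-$t$ bases with large $\nu$, the Cholesky parameterization has a worst-case gap of order $\sqrt\eta\,d$, and improving this order is NP-hard (Proposition 1, Theorem 4).

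## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, and $O(d)$ for the orthogonal group. The letter $g$ denotes a standard Gaussian variable or vector. Scalar functions act on vectors coordinatewise.

### 2.1 Variational Inference

Let $\mathcal F_d(\kappa)$ be the set of $1$-strongly convex, $\kappa$-smooth functions on $\mathbb R^d$, where $\kappa>1$. For a posterior proportional to $e^{-f}$ and parameters $\lambda=(m,C)$, the negative evidence lower bound is, up to a constant,
$$F(\lambda)=\mathbb E f(m+Cu)-\log|\det C|.$$

**Definition 1 (Parameterizations).** The matrix square root parameterization allows every invertible $C$. The Cholesky parameterization allows lower triangular $C$ with positive diagonal.

Let $F^*$ be the minimum under the matrix square root parameterization. The *gap* $F(\lambda)-F^*$ is the excess Kullback–Leibler divergence. Rescaling the latent variable preserves gaps, so any $\mu$-strongly convex, $\kappa\mu$-smooth function may be treated as a member of $\mathcal F_d(\kappa)$.

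### 2.2 Variational Family

**Assumption 1 (Base Distribution).** The coordinates of $u$ are i.i.d. with a symmetric density $\varphi$ of unit variance, finite entropy, and finite fourth moment $k_\varphi$.

This is the setting of Kim et al. (2023a). A *Student-$t$ base* means independent $t_\nu$ coordinates, $\nu>4$, scaled to unit variance.

**Definition 2 (Non-Gaussianity).** Let $T$ be the increasing map with $T(g)\sim\varphi$. Set
$$\rho=\mathbb E[gT(g)],\qquad e(x)=T(x)-\rho x,\qquad \eta=\mathbb E\,e(g)^2=1-\rho^2 .$$

Equivalently, $\eta=\min_\sigma W_2^2(\varphi,\mathcal N(0,\sigma^2))$, the population version of the normality statistic of del Barrio et al. (1999). It vanishes only for the Gaussian.

Every invertible matrix factors as $C=RQ$, with $R$ a Cholesky factor and $Q\in O(d)$. Put $e_Q=Q\,e(Q^\top g)$. Then
$$Qu\overset{d}{=}\rho g+e_Q,\qquad \mathbb Ee_Q=0,\qquad \mathbb Ee_Qg^\top=0,\qquad \mathbb Ee_Qe_Q^\top=\eta I. \tag{1}$$

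### 2.3 Query Model

A query at $z$ returns $f(z)$ and $\nabla f(z)$. Algorithms know $\varphi$ and $\kappa$, and may be adaptive and randomized.

**Definition 3 (Exponential Hardness).** A level $t>0$ is *exponentially hard* if there is $c>0$ such that the following holds for all large $d$. Every algorithm making at most $e^{cd}$ queries has, on some $f\in\mathcal F_d(\kappa)$, probability at most $e^{-cd}$ of reaching gap at most $td$.

## 3. Main Results

Full proofs are in Appendix A.

### 3.1 Key Lemmas

The first lemma shows that a single Gaussian fit carries information about all orthogonal factors at once. Let $\lambda_0=(m_0,R_0)$ minimize, over Cholesky parameters, the strongly convex function
$$\Psi(m,R)=\mathbb Ef(m+\rho Rg)+\tfrac\eta2\|R\|^2-\log\det R .$$
Define
$$X=m_0+\rho R_0g,\qquad J(Q)=\mathbb E\langle\nabla f(X),R_0e_Q\rangle .$$

**Lemma 1.** *For all $f\in\mathcal F_d(\kappa)$, $Q\in O(d)$, and Cholesky parameters $(m,R)$,*
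$$F(m_0,R_0Q)\le\Psi(\lambda_0)+J(Q)+\tfrac{(\kappa-1)\eta}{2}\|R_0\|^2,$$
$$F(m,RQ)\ge\Psi(\lambda_0)+J(Q)-\tfrac{(\kappa-1)\eta}{2}\big(d-\|R_0\|^2\big).$$

The two error terms add up to $(\kappa-1)\eta d/2$, whatever the value of $R_0$.

Both query lower bounds use a standard indistinguishability argument, in the following form. Subscripts on $F$ indicate the target.

**Lemma 2.** *Let $K\ge1$. Let $f_0$ and a random $f_\alpha$ be differentiable functions lying between $\frac12\|z\|^2-Kd$ and $K(\|z\|^2+d)$. Suppose that at each fixed $z$, their query answers differ with probability at most $p$. Then the output $\hat\lambda$ of any $N$-query algorithm run on $f_\alpha$ satisfies*
$$\mathbb P\big(F_\alpha(\hat\lambda)<F_0^*-1\big)\le(N+14K^2d)\,p.$$

For Student-$t$ bases, suitable ridge functions turn the objective into a quartic function of the orthogonal factor.

**Lemma 3.** *For Student-$t$ bases, $\eta=(1+o(1))\,3/(8\nu^2)$ as $\nu\to\infty$.*

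*Moreover, for each $\gamma\in(0,1)$ there are constants $K,\nu_0$ and an even, piecewise polynomial $\chi\in C^2(\mathbb R)$, with $\chi,\chi',\chi''$ bounded, such that*
$$\big|\mathbb E\chi(\langle v,m+Cu\rangle)-\sqrt\eta\,\|O^\top v\|_4^4\big|\le\gamma\sqrt\eta+K\delta_v^2,$$
$$\mathbb E\chi'(\langle v,m+Cu\rangle)^2\le1+\gamma+K\delta_v^2 .$$
*These bounds hold for all $\nu\ge\nu_0$, all $d,m,C$, all $O\in O(d)$, and all unit vectors $v$, with $\delta_v^2=\langle v,m\rangle^2+\|(C-O)^\top v\|^2$.*

Matrices $Q_1,\dots,Q_n\in O(k)$ are *mutually unbiased* if all entries of $Q_A^\top Q_B$ equal $\pm k^{-1/2}$ whenever $A\ne B$. The last lemma says that a large total alignment with such bases must come from just one of them.

**Lemma 4.** *Let $Q_1,\dots,Q_n\in O(k)$ be mutually unbiased, with $k\ge4$. Let $W\in\mathbb R^{k\times d}$ have orthonormal rows, and put $p_A=\|Q_A^\top W\|_4^4/k$. Then*
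$$1-\max_Ap_A\le52n^2\Big(1-\sum_Ap_A+\frac{n^2}{\sqrt k}\Big).$$

### 3.2 Upper Bounds

The simplest strategy is to ignore the orthogonal factor. The Cholesky optimum can be approached in polynomial time by proximal stochastic gradient descent (Kim et al., 2023b).

**Proposition 1.** *For every $f\in\mathcal F_d(\kappa)$, the Cholesky optimum has gap at most $(\kappa-1)\sqrt\eta\,d$.*

One additional batch of queries replaces $\sqrt\eta$ by $\eta/2$.

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. There is an algorithm that, for every $f\in\mathcal F_d(\kappa)$, makes $\widetilde O(\kappa^4d^5\sqrt{k_\varphi}/\varepsilon^2)$ queries and, with probability at least $9/10$, returns $\hat\lambda$ with*
$$F(\hat\lambda)-F^*\le\frac{\kappa-1}{2}\,\eta\,d+\varepsilon .$$
*Here $\widetilde O$ hides logarithms of $d$, $\kappa$, $1/\varepsilon$, and $2+\|\nabla f(0)\|$.*

*Proof sketch.* Minimizing $\Psi$ amounts to Gaussian BBVI with weight decay. One batch of gradients drawn from the fitted Gaussian then estimates $J$ on an entire net of $O(d)$. We select the best net point and apply Lemma 1.

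**Remark 1.** The search over the net takes exponential time. Theorem 4 shows that it has no efficient replacement in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.3 Lower Bound for Every Base

**Theorem 2.** *Let Assumption 1 hold with $\varphi$ non-Gaussian, and let $\kappa>1$. Then every level*
$$t<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac\eta2$$
*is exponentially hard.*

*Proof sketch.* We lower an isotropic quadratic near the typical values of a multiple of $Uu$, where $U\in O(d)$ is hidden. In the basis $U$, the coordinates of any fixed query look like a Gaussian sample. The query therefore misses the modified region.

**Remark 2 (Characterization of the Gaussian).** Fix any $\kappa>1$. By Theorems 1 and 2, a gap of $\varepsilon$ is attainable with $\mathrm{poly}(d,1/\varepsilon)$ queries if and only if the base is Gaussian. All our hard targets have their mode at the origin, so knowing the mode does not help.

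### 3.4 Matching Lower Bound

The constant in Theorem 2 stays bounded as $\kappa$ grows, whereas the constant in Theorem 1 is linear in $\kappa$. For Student-$t$ bases with large $\nu$, the upper bound is the correct one.

**Theorem 3.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$, there is $\nu_0$ such that, for every Student-$t$ base with $\nu\ge\nu_0$, the level*
$$t=(1-\varepsilon)\,\frac{\kappa-1}{2}\,\eta$$
*is exponentially hard.*

*Proof sketch.* We split the coordinates into blocks and offer $n$ mutually unbiased bases in each.

- ❶ A small perturbation rewards total alignment with these bases. By Lemma 4, a good solution must commit to one basis per block.
- ❷ A term of curvature nearly $\kappa-1$ charges about $(\kappa-1)\eta/2$ per coordinate for committing.
- ❸ This charge is waived for one secret sequence of bases, which each query detects with exponentially small probability.

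### 3.5 Computational Lower Bound

**Theorem 4.** *For every $\kappa>1$, there are $c>0$ and $\nu_0$ such that the following hold for each Student-$t$ base with $\nu\ge\nu_0$.*

1. *Reaching gap $c\sqrt\eta\,d$ on $\mathcal F_d(\kappa)$ is NP-hard. This holds for explicit targets consisting of an isotropic quadratic and $O(d)$ terms, each involving at most four coordinates.*
2. *For infinitely many $d$, there is $f\in\mathcal F_d(\kappa)$ whose Cholesky optimum has gap at least $c\sqrt\eta\,d$.*

*Proof sketch.* Lemma 3 embeds the maximization of a sparse quartic form over orthonormal bases. We choose a form whose best bases encode maximum independent sets of a graph.

## 4. Example: Student-$t$ Bases

For fixed $\kappa$ and large $\nu$, the results give three regimes. The explicit constants below are accurate up to factors $1+o(1)$ as $\nu\to\infty$, and $c_\kappa>0$ depends only on $\kappa$.

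| Requested gap per dimension | Queries | Computation |
|---|---|---|
| Above $\sqrt{3/8}\,(\kappa-1)/\nu$ | Polynomial | Polynomial, by Cholesky BBVI |
| Between $3(\kappa-1)/(16\nu^2)$ and $c_\kappa/\nu$ | Polynomial | NP-hard |
| Below $3(\kappa-1)/(16\nu^2)$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ in the query model |

Thus the Cholesky parameterization has the best worst-case order in $d$ and $\nu$ among efficient methods, even when judged against the larger family.

## 5. Related Works

**Guarantees for BBVI.** Domke (2019) bounded the gradient variance for unrestricted scales, and Kim et al. (2023a) extended the analysis to other parameterizations. The global guarantees of Kim et al. (2023b) and Domke et al. (2023) rely on convexity, which holds for triangular or positive definite scales (Titsias & Lázaro-Gredilla, 2014; Domke, 2020). They do not compare against $F^*$ when the base is non-Gaussian.

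**Optimizing Rotations.** Affine images of product distributions were proposed as variational families by Challis & Barber (2012). Sheng et al. (2025) and Chen & Liu (2025) learn a rotation together with free marginals. Chen & Liu regard direct optimization of the rotation as infeasible and use a first-order criterion evaluated under a Gaussian. Our $J$ is a criterion of the same kind. For a fixed base, we give it a global guarantee and show that the guarantee is sharp. The quartic function in Lemma 3 is closely related to the kurtosis contrasts of independent component analysis (Comon, 1994).

**Lower Bounds.** The closest lower bound we know is that of Park et al. (2026), who show that Gaussian variational inference needs $\kappa^{1-o(1)}$ queries. That problem has polynomial complexity, whereas our bounds are exponential at every fixed $\kappa>1$. Lemma 2 follows the same classical template as their argument (see Nemirovski & Yudin, 1983). Lemma 4 is a stability version of an inequality for unbiased bases (Wu et al., 2009). Encoding independent sets by polynomial maximization goes back to Motzkin & Straus (1965).

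## 6. Discussions

**Conclusions.** Two parameterizations with the same gradient variance bound can differ exponentially in query complexity. For the matrix square root and fixed $\kappa$, the accuracy attainable with polynomially many queries is of order $\eta d$. It is therefore determined by a one-dimensional property of the base distribution.

**Limitations.** ❶ The exact constant and NP-hardness are proved only for Student-$t$ bases with large $\nu$. For other bases, a factor $(\sqrt\kappa+1)^2$ remains between the query bounds. ❷ The lower bounds are worst-case and asymptotic in $d$, and we have not run simulations. ❸ They concern additive gaps and do not exclude better guarantees when the family fits the posterior almost exactly. ❹ The polynomial in Theorem 1 has not been optimized.

## References

- Berman, P., Karpinski, M. (1999). On some tighter inapproximability results. *ICALP*.
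- Calderbank, A. R., Cameron, P. J., Kantor, W. M., Seidel, J. J. (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
- Challis, E., Barber, D. (2012). Affine independent variational inference. *NeurIPS*.
- Chen, Y., Liu, S. (2025). Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- del Barrio, E., Cuesta-Albertos, J. A., Matrán, C., Rodríguez-Rodríguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* 27.
- Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS*.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Domke, J., Gower, R., Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
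- Fisher, R. A., Cornish, E. A. (1960). The percentile points of distributions having known cumulants. *Technometrics* 2.
- Kim, K., Wu, K., Oh, J., Gardner, J. R. (2023a). Practical and matching gradient variance bounds for black-box variational Bayesian inference. *ICML*.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., Gardner, J. R. (2023b). On the convergence of black-box variational inference. *NeurIPS*.
- Motzkin, T. S., Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Park, J. R., Jang, U., Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- Ranganath, R., Gerrish, S., Blei, D. (2014). Black box variational inference. *AISTATS*.
- Sheng, S., Wu, B., González-Sanz, A. (2025). Mode collapse of mean-field variational inference. arXiv:2510.17063.
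- Titsias, M., Lázaro-Gredilla, M. (2014). Doubly stochastic variational Bayes for non-conjugate inference. *ICML*.
- Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* 30.
- Wu, S., Yu, S., Mølmer, K. (2009). Entropic uncertainty relation for mutually unbiased bases. *Phys. Rev. A* 79.

## A. Proofs

### A.1 External Lemmas

Besides textbook facts from convex analysis and probability, we use the following results.

**(E1)** (Domke, 2019; 2020.) Let $f\in\mathcal F_d(\kappa)$ have minimizer $\bar z$, and put $\bar\lambda=(\bar z,0)$. The *energy* $\lambda\mapsto\mathbb Ef(m+Cu)$ is $1$-strongly convex, $\kappa$-smooth, and minimized at $\bar\lambda$. Also,
$$\mathbb E\big[(1+\|u\|^2)\|\nabla f(m+Cu)\|^2\big]\le\kappa^2(d+k_\varphi)\|\lambda-\bar\lambda\|^2.$$

**(E2)** (Fisher & Cornish, 1960; Wallace, 1959.) Let $t_\nu(x)$ be the Student quantile corresponding to the normal quantile $x>0$. For fixed $x$, $t_\nu(x)=x+(x^3+x)/(4\nu)+O(\nu^{-2})$. For all $x>0$ and $\nu\ge1$,
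$$(\nu-\tfrac12)\log(1+t_\nu(x)^2/\nu)\le x^2\le\nu\log(1+t_\nu(x)^2/\nu).$$

**(E3)** (Calderbank et al., 1997.) If $k$ is a power of $4$, then $O(k)$ contains $k/2+1$ mutually unbiased matrices.

**(E4)** (Berman & Karpinski, 1999.) For some $c_0>0$, it is NP-hard to estimate the independence number of an $n$-vertex graph of maximum degree $3$ within $c_0n$.

### A.2 Proof of Key Lemmas

#### A.2.1 Proof of Lemma 1

Put $\ell=\kappa-1$ and $V=f-\frac12\|\cdot\|^2$, so that $V$ is convex and $\ell$-smooth. The function
$$\omega(m,R)=\tfrac12\|m\|^2+\tfrac12\|R\|^2-\log\det R$$
is $1$-strongly convex on Cholesky parameters. By (1),
$$F(m,RQ)=\mathbb EV(m+\rho Rg+Re_Q)+\omega(m,R),\qquad \Psi(m,R)=\mathbb EV(m+\rho Rg)+\omega(m,R).$$

Let $P=\nabla V(X)$ and $B=\mathbb E[Pe_Q^\top]$. Since $e_Q$ is orthogonal to affine functions of $g$, we have $J(Q)=\langle B,R_0\rangle$. Smoothness of $V$ at $X$, together with $\mathbb E\|R_0e_Q\|^2=\eta\|R_0\|^2$, gives the first inequality.

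For the second, apply convexity of $V$ at $X$ and strong convexity of $\omega$ at $\lambda_0$. The linear terms not involving $e_Q$ add up to $\langle\nabla\Psi(\lambda_0),(m,R)-\lambda_0\rangle=0$. Hence
$$F(m,RQ)\ge\Psi(\lambda_0)+\langle B,R\rangle+\tfrac12\|R-R_0\|^2\ge\Psi(\lambda_0)+J(Q)-\tfrac12\|B\|^2 .$$

By (1) and Bessel's inequality, $\|B\|^2\le\eta\,\mathbb E\|P-\mathbb EP\|^2$. Let $(X',P')$ be an independent copy of $(X,P)$. Cocoercivity of $\nabla V$ gives
$$\mathbb E\|P-\mathbb EP\|^2=\tfrac12\mathbb E\|P-P'\|^2\le\tfrac\ell2\mathbb E\langle P-P',X-X'\rangle=\ell\,\mathbb E\langle P,X-m_0\rangle .$$
Finally, stationarity of $s\mapsto\Psi(m_0,sR_0)$ at $s=1$ gives $\mathbb E\langle P,X-m_0\rangle=d-\|R_0\|^2$. ∎

#### A.2.2 Proof of Lemma 2

Fix the algorithm's random seed and run it on $f_0$. The resulting queries and output $\lambda$ do not depend on $\alpha$. With probability at least $1-Np$, the run on $f_\alpha$ is identical.

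We have $F_0^*\le F_0(0,I)\le2Kd$. Applying $\log s\le s^2/4$ to the singular values of $C$ gives $F_\alpha(\lambda)\ge\|\lambda\|^2/4-Kd$. Thus $F_\alpha(\lambda)\ge F_0^*$ whenever $\|\lambda\|^2\ge12Kd$.

Otherwise, Fubini's theorem gives
$$\mathbb E_\alpha|F_\alpha(\lambda)-F_0(\lambda)|\le p\,(K\|\lambda\|^2+2Kd)\le14K^2dp.$$
Markov's inequality and averaging over the seed finish the proof. ∎

#### A.2.3 Proof of Lemma 3

Write $\theta=\sqrt\eta$ and $h(x)=(x^3-3x)/\sqrt6$. In this proof, $L^2$ refers to the standard Gaussian measure.

**Expansion of the base.** For $x>0$, (E2) and the inequality $\exp(y)-1\le y\exp(y)$ give
$$0\le\log(t_\nu(x)/x)\le(1+x^2)/\nu.$$
For $\nu\ge5$, the function $\nu|t_\nu(x)-x|$ is therefore dominated by $|x|(1+x^2)\exp((1+x^2)/5)\in L^2$. Since $T=\sqrt{1-2/\nu}\;t_\nu$, dominated convergence gives
$$\nu\,(T(x)-x)\to(x^3-3x)/4\quad\text{in }L^2 .$$
The function $e$ is the component of $T(x)-x$ orthogonal to $x$. Hence $\nu^2\eta\to3/8$ and $e/\theta\to h$ in $L^2$.

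**Choice of $\chi$.** Let
$$\chi'(x)=(1-x^2/A^2)_+^2\,(x^3-a_Ax)/\sqrt6,$$
where $a_A$ is chosen so that $\mathbb E[g\chi'(g)]=0$. Choose the primitive with $\mathbb E\chi(g)=0$. As $A\to\infty$, we have $a_A\to3$ and $\chi'\to h$ in $L^2$. Fix $A$ with $\|\chi'-h\|_{L^2}\le\gamma/4$. Implied constants below depend only on $\chi$.

**The two estimates.** Put $r=O^\top v$, $s=(C-O)^\top v$, and $u=T(g)$. Then $\langle v,m+Cu\rangle=\zeta+D$, where $\zeta=\langle r,g\rangle$ is standard Gaussian and
$$D=\langle v,m\rangle+\langle(\rho-1)r+\rho s,\,g\rangle+\langle r+s,\,e(g)\rangle,\qquad\mathbb ED^2\le4\theta^2+2\delta_v^2 .$$
The quantities $\mathbb E\chi(\zeta)$, $\mathbb E\chi'(\zeta)$, and $\mathbb E[\chi'(\zeta)g]$ all vanish. Also, $|\mathbb E\chi'(\zeta)\langle s,e(g)\rangle|\le2\theta\|s\|\le\theta^2+\delta_v^2$. Taylor's theorem gives
$$\mathbb E\chi(\zeta+D)=\mathbb E\big[\chi'(\zeta)\langle r,e(g)\rangle\big]+O(\theta^2+\delta_v^2).$$
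Replacing $\chi'$ by $h$ costs at most $\gamma\theta/4$. The Hermite identity $\mathbb E[h(\zeta)\mid g_j]=r_j^3h(g_j)$ yields
$$\mathbb E\big[h(\zeta)\langle r,e(g)\rangle\big]=\|r\|_4^4\,\mathbb E[h(g_1)e(g_1)]=(1+o(1))\,\theta\|r\|_4^4 .$$
This proves the first estimate for large $\nu$.

Since $(\chi')^2$ is Lipschitz, $\mathbb E\chi'(\zeta+D)^2\le(1+\gamma/4)^2+K'(\theta+\delta_v)$ for some $K'$. The second estimate follows from $K'\delta_v\le\gamma/4+K'^2\delta_v^2/\gamma$ and $\theta\to0$. ∎

#### A.2.4 Proof of Lemma 4

Let $\Delta=1-\sum_Ap_A+n^2/\sqrt k$. Put $M_A=Q_A^\top W$, let $N_A$ be its entrywise cube, and set $Z=\sum_AQ_AN_A$. Below, $\sum_x$ runs over all entries of all the $M_A$.

The columns $w_j$ of $W$ satisfy $\|w_j\|\le1$ and $\sum_j\|w_j\|^2=k$. Column $j$ of $N_A$ has $\ell_1$ norm at most $\|w_j\|^3$. For $A\ne B$, it follows that
$$|\langle Q_AN_A,Q_BN_B\rangle|\le k^{-1/2}\sum_j\|w_j\|^6\le\sqrt k .$$
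Also, $\langle Z,W\rangle=\sum_xx^4=k\sum_Ap_A$. Expanding the square gives
$$\|Z-W\|^2+\sum_x(x^4-x^6)\le k\Delta. \tag{2}$$

Form $\Pi_A$ from $M_A$ by replacing entries with $x^2>3/4$ by their signs, and all other entries by zero. Each row and column of $\Pi_A$ has at most one nonzero entry. Different $\Pi_A$ use disjoint columns, because basis vectors $v,v'$ from different bases satisfy
$$\langle v,w_j\rangle^2+\langle v',w_j\rangle^2\le1+k^{-1/2}\le3/2 .$$

If $x^2\le3/4$, then $x^6\le3(x^4-x^6)$. If $x^2>3/4$, then $(1-|x|^3)^2\le1-x^2\le2(x^4-x^6)$. By (2), $\sum_A\|N_A-\Pi_A\|^2\le3k\Delta$. Therefore $U=\sum_AQ_A\Pi_A$ satisfies
$$\|U-W\|\le(1+\sqrt{3n})\sqrt{k\Delta}\le3\sqrt{nk\Delta}.$$

By disjointness, $UU^\top=\sum_AP_A$, where $P_A=Q_A\Pi_A\Pi_A^\top Q_A^\top$ is an orthogonal projection. In particular, $U$ has operator norm at most $\sqrt n$. Since $WW^\top=I$,
$$\|UU^\top-I\|\le(\sqrt n+1)\|U-W\|\le6n\sqrt{k\Delta}.$$

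Let $y_A=\operatorname{rank}(P_A)/k$, $Y=\sum_Ay_A$, and $y=\max_Ay_A\le 1$. Unbiasedness gives $\operatorname{tr}(P_AP_B)=ky_Ay_B$ for $A\ne B$. Hence
$$36n^2\Delta\ge\frac{\|UU^\top-I\|^2}{k}=1-Y+Y^2-\sum_Ay_A^2\ge(1-Y)^2+Y(1-y)\ge\tfrac34(1-y).$$
Finally, $1-x^4\le4(x^4-x^6)$ when $x^2>3/4$, so (2) gives $p_A\ge y_A-4\Delta$. Thus $1-\max_Ap_A\le(48n^2+4)\Delta$. ∎

### A.3 Proof of Theorems

The objective $F$ is coercive and diverges at singular matrices, so it has a minimizer $\lambda^*=(m^*,C^*)$. Write $C^*=R^*Q^*$. The energy has gradient $(0,C^{*-\top})$ at $\lambda^*$, and its strong convexity gives
$$\|R^*\|^2\le\|\lambda^*-\bar\lambda\|^2\le\langle C^{*-\top},C^*\rangle=d. \tag{3}$$

We also use the inequality
$$\tfrac12\|m\|^2+\tfrac12\|C\|^2-\log|\det C|\ge\tfrac d2+\tfrac12\delta^2,\qquad\delta^2=\|m\|^2+\|C-O\|^2. \tag{4}$$
It holds when $O$ is the orthogonal polar factor of $C$, by applying $-\log s\ge1-s$ to the singular values. For a Cholesky factor $C$, it also holds with $O=I$, by applying the same inequality to the diagonal.

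#### A.3.1 Proof of Proposition 1

The function $\tilde f=f-\frac{\kappa+1}4\|\cdot\|^2$ has a $\frac{\kappa-1}2$-Lipschitz gradient. For $s\in[0,1]$, let
$$Y_s=m^*+R^*\big(\rho g+se_I+(1-s)e_{Q^*}\big).$$
Then $Y_0$ and $Y_1$ have the same mean and covariance. Moreover, $\mathbb E\|Y_s-m^*\|^2\le\|R^*\|^2$ and $\mathbb E\|Y_1-Y_0\|^2\le4\eta\|R^*\|^2$. By Cauchy–Schwarz,
$$F(m^*,R^*)-F^*=\int_0^1\mathbb E\langle\nabla\tilde f(Y_s)-\nabla\tilde f(m^*),\,Y_1-Y_0\rangle\,ds\le(\kappa-1)\sqrt\eta\,\|R^*\|^2 .$$
Now apply (3). ∎

#### A.3.2 Proof of Theorem 1

**Step 1: fit the Gaussian.** On triangular parameters, write $\Psi=S-\log\det R$, where $S(\lambda)=\mathbb Ef(m+\rho Rg)+\frac\eta2\|R\|^2$. The function $S$ is $1$-strongly convex, $\kappa$-smooth, and minimized at $\bar\lambda$. Stationarity of $\Psi$ gives $\nabla S(\lambda_0)=(0,\operatorname{diag}(1/R_{0,ii}))$. Arguing as in (3), and then using smoothness,
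$$\|\lambda_0-\bar\lambda\|^2\le d,\qquad\sum_iR_{0,ii}^{-2}\le\kappa^2d. \tag{5}$$

Run proximal stochastic gradient descent on $\Psi$ from $(0,I)$, with stepsize $1/\kappa$ and $M\ge4\kappa(d+3)$ samples per step. By (E1) for the Gaussian base, the reparameterization estimate of $\nabla S(\lambda)$ has variance at most $\kappa^2(d+3)\|\lambda-\bar\lambda\|^2/M$.

The exact gradient step contracts distances by $1-1/\kappa$, and the proximal map is nonexpansive. The mean squared distance $a_j$ from the $j$th iterate to $\lambda_0$ therefore obeys
$$a_{j+1}\le(1-\tfrac1\kappa)^2a_j+\frac{2(d+3)(a_j+d)}M\le(1-\tfrac1{2\kappa})a_j+\frac{2d(d+3)}M .$$
Set $\tau=\varepsilon/(20\kappa\sqrt d)$. With $M=O(\kappa d^2/\tau^2)$ and $\widetilde O(\kappa)$ steps, Markov's inequality gives an iterate $(\hat m,\hat R)$ within $\tau$ of $\lambda_0$ with probability at least $19/20$. This takes $\widetilde O(\kappa^4d^3/\varepsilon^2)$ queries.

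Condition on this event. Let $\hat X$ and $\hat J$ be defined like $X$ and $J$, using $(\hat m,\hat R)$. By (5) and smoothness, moving from $(m_0,R_0Q)$ to $(\hat m,\hat RQ)$ changes the energy and the log-determinant by at most $2\kappa\sqrt d\,\tau$ each. Cauchy–Schwarz gives $|\hat J-J|\le\kappa\tau\|\hat R\|+\kappa\sqrt d\,\tau$. Thus, for all $Q$,
$$|F(\hat m,\hat RQ)-F(m_0,R_0Q)|\le\tfrac{4}{20}\varepsilon,\qquad|\hat J(Q)-J(Q)|\le\tfrac3{20}\varepsilon. \tag{6}$$

**Step 2: select the orthogonal factor.** Take an operator-norm net of $O(d)$ with radius $r=\sqrt{\varepsilon/(2\kappa d)}$ and at most $(3/r)^{d^2}$ points. For each net point, $\langle\nabla f(\hat X),\hat Re_Q\rangle$ has mean $\hat J(Q)$ and second moment at most
$$\kappa^2\|\hat R\|^2\big(\mathbb E\|\hat X-\bar z\|^4\;\mathbb E\|e_Q\|^4\big)^{1/2}=O(\kappa^2d^3\sqrt{k_\varphi}).$$
The query point $\hat X$ does not depend on $Q$, so the same queries serve the whole net. By median-of-means estimation and a union bound, $\widetilde O(\kappa^2d^5\sqrt{k_\varphi}/\varepsilon^2)$ queries estimate all these means within $\varepsilon/8$, with probability at least $19/20$. Let $\hat Q$ minimize the estimate, and output $\hat\lambda=(\hat m,\hat R\hat Q)$.

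**Step 3: bound the gap.** Let $Q'$ be a net point within $r$ of $Q^*$. Smoothness of the energy and (3) give
$$F(m^*,R^*Q')-F^*\le\operatorname{tr}(Q^{*\top}Q')-d+\tfrac\kappa2dr^2\le\varepsilon/4 .$$
By (6) and the choice of $\hat Q$, we have $J(\hat Q)\le J(Q')+\frac6{20}\varepsilon+\frac14\varepsilon$. Applying (6) and both parts of Lemma 1,
$$F(\hat\lambda)\le F(m^*,R^*Q')+\tfrac{\kappa-1}2\eta d+\tfrac34\varepsilon\le F^*+\tfrac{\kappa-1}2\eta d+\varepsilon .\qquad∎$$

#### A.3.3 Proof of Theorem 2

Fix $\rho_1\in(\rho,1)$ and put $\eta_1=1-\rho_1^2$. Set $\ell=\kappa-1$, $b=\sqrt\kappa-1$, and $\tau=1/b-1/\ell>0$.

**Typical vectors.** Choose deterministic $w\in\mathbb R^d$ whose empirical distribution tends to $\varphi$ in $W_2$ as $d\to\infty$. Define $H(y)=\max_\pi\langle y,\pi w\rangle$, where $\pi$ ranges over coordinate permutations.

For i.i.d. samples with finite variance, the empirical quantile function converges in mean square in $L^2(0,1)$. Sorting the coordinates therefore gives
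$$\mathbb E\min_\pi\|u-\pi w\|^2=o(d),\qquad\mathbb EH(g)=(\rho+o(1))d .$$
The function $H$ is Lipschitz with constant $\|w\|=(1+o(1))\sqrt d$. Gaussian concentration for $H(g)$ and $\|g\|$ gives, for some $c_1>0$ and all large $d$,
$$\mathbb P\big(H(g)\ge\rho_1\sqrt d\,\|g\|\big)\le e^{-c_1d}. \tag{7}$$

**The targets.** Let $U$ be uniform on $O(d)$, and let $s>0$ be a constant chosen below. Define $V_U$ as the convex conjugate of
$$G_U(y)=\max\Big\{\frac{\|y\|^2}{2b},\ \frac{\|y\|^2}{2\ell}+sH(U^\top y)-\frac{s^2\rho_1^2d}{2\tau}\Big\}.$$
Both branches are $(1/\ell)$-strongly convex, so $V_U$ is convex and $\ell$-smooth. Since $G_U(0)=0$ and $G_U\ge\|\cdot\|^2/(2b)$, we have $0\le V_U\le\frac b2\|\cdot\|^2$. Set
$$f_U=\tfrac12\|\cdot\|^2+V_U\in\mathcal F_d(\kappa),\qquad f_0=\tfrac{1+b}2\|\cdot\|^2.$$

**Indistinguishability.** Suppose that $z=0$ or $H(U^\top z)<\rho_1\sqrt d\,\|z\|$. The inequality
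$$s\rho_1\sqrt d\,\|y\|\le\frac\tau2\|y\|^2+\frac{s^2\rho_1^2d}{2\tau}$$
shows that the first branch of $G_U$ is strictly larger near $y=bz$. Hence $f_U=f_0$ near $z$. For $z\neq0$, the direction of $U^\top z$ is uniform. By (7), Lemma 2 applies with $p=e^{-c_1d}$ and $K=\kappa$.

**The optimal values.** Direct minimization gives $F_0^*=\frac d2(1+\log(1+b))$. The second branch of $G_U$ gives, for every $\pi$,
$$V_U(z)\le\frac\ell2\|z-sU\pi w\|^2+\frac{s^2\rho_1^2d}{2\tau}.$$
For any constant $\sigma>0$, it follows that
$$\mathbb EV_U(\sigma Uu)\le\tfrac d2\big[\ell(\sigma-s)^2+s^2\rho_1^2/\tau\big]+o(d).$$
The minimum of the bracket over $s>0$ is $b_1\sigma^2$, where $1/b_1=1/\ell+\tau/\rho_1^2$. Take $\sigma^2=1/(1+b_1)$ and the corresponding minimizing $s$. Then
$$F_U^*\le F_U(0,\sigma U)\le\tfrac d2(1+\log(1+b_1))+o(d).$$

Since $b_1=b(1-\eta_1)/(1-\eta_1b/\ell)$,
$$\log\frac{1+b}{1+b_1}\ge\frac{b-b_1}{1+b}\ge\frac{\eta_1b(1-b/\ell)}{1+b}=\eta_1\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
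For $\rho_1$ close enough to $\rho$ and $d$ large, we obtain $F_0^*-F_U^*>td+1$ for every $U$. Lemma 2 then bounds the success probability averaged over $U$, and hence for some $U$. ∎

#### A.3.4 Proof of Theorem 3

**Parameters.** Write $\theta=\sqrt\eta$, and set
$$\ell=(1-\tfrac\varepsilon4)(\kappa-1),\qquad n=\lceil32/\varepsilon\rceil,\qquad a=52n^2,\qquad\gamma=\frac{\varepsilon}{128an}.$$
Take $\chi$ and $K$ from Lemma 3. We choose $\nu$ large, then a large power of four $k$, and finally let $d\to\infty$. No requirement on $\nu$ will involve $k$ or $d$.

By (E3), there are mutually unbiased $Q_1,\dots,Q_n\in O(k)$. Form $B=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates, and put $d'=kB$. Let $v_{jAi}\in\mathbb R^d$ be column $i$ of $Q_A$, placed in block $j$.

**The targets.** Let $\Xi_0$ be the set of nonnegative $B\times n$ matrices whose rows sum to one. For $\alpha$ uniform on $\{1,\dots,n\}^B$, let
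$$\Xi_\alpha=\Big\{\xi\in\Xi_0:\sum_j\xi_{j\alpha_j}\le2B/n\Big\}.$$
These sets are nonempty, compact, and convex. Define
$$\tau_{jA}(z)=\sum_{i=1}^k\chi(\langle v_{jAi},z\rangle),\qquad w_\xi=\ell\theta\sum_{j,A}\xi_{jA}\tau_{jA},$$
and, for $\bullet\in\{0,\alpha\}$,
$$E_\bullet(z)=\min_x\max_{\xi\in\Xi_\bullet}\Big\{\frac\ell2\|z-x\|^2+w_\xi(x)\Big\},\qquad f_\bullet(z)=\frac12\|z\|^2-a\ell\theta\sum_{j,A}\tau_{jA}(z)+E_\bullet(z).$$

**Curvature.** The Hessian of each $w_\xi$ has operator norm at most $\beta=\ell\theta\|\chi''\|_\infty$. Take $\nu$ large enough that $\beta\le\ell/2$.

The function $E_\bullet-\frac\ell2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. The function $E_\bullet+\beta\|\cdot\|^2$ is convex. Indeed, it is the partial minimum in $x$ of the sum of
$$\max_{\xi\in\Xi_\bullet} w_\xi(x)+\tfrac\beta2\|x\|^2\quad\text{and}\quad\tfrac\ell2\|z-x\|^2-\tfrac\beta2\|x\|^2+\beta\|z\|^2,$$
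both of which are jointly convex in $(x,z)$.

The middle term of $f_\bullet$ has Hessian norm at most $an\beta$. Thus $f_\bullet$ is $(1-(an+2)\beta)$-strongly convex and $(1+\ell+an\beta)$-smooth. Its condition number is at most $\kappa$ for large $\nu$. Since $\chi$ is bounded, also $|f_\bullet-\frac12\|\cdot\|^2|=O(d)$.

**Indistinguishability.** The expression defining $E_\bullet$ is strongly convex in $x$ and affine in $\xi$. By the minimax theorem, the minimum and maximum may be exchanged.

Fix $z$, and let $\xi$ attain the resulting outer maximum for $E_0(z)$. The variables $\xi_{j\alpha_j}$ are independent, lie in $[0,1]$, and have mean $1/n$. Hoeffding's inequality gives $\xi\in\Xi_\alpha$ except with probability $p=\exp(-2B/n^2)$.

When $\xi\in\Xi_\alpha$, we have $f_\alpha(z)=f_0(z)$. The gradients agree as well, because $f_\alpha\le f_0$ everywhere. Thus Lemma 2 applies.

**Lower bound on $F_0^*$.** Fix $(m,C)$, and let $O$ be the orthogonal polar factor of $C$. Put
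$$p_{jA}=\frac1k\sum_i\|O^\top v_{jAi}\|_4^4 .$$
Lemma 4, applied to the rows of $O$ in block $j$, gives
$$\max_Ap_{jA}-a\sum_Ap_{jA}\ge1-a-an^2/\sqrt k. \tag{8}$$

Let row $j$ of $\xi$ put all its mass on an index $A_j$ maximizing $p_{jA}$. The Hessian bound on $w_\xi$ implies
$$E_0(z)\ge w_\xi(z)-\frac{\|\nabla w_\xi(z)\|^2}{2(\ell-\beta)},\qquad\|\nabla w_\xi(z)\|^2=\ell^2\theta^2\sum_{j,i}\chi'(\langle v_{jA_ji},z\rangle)^2 .$$
Over any orthonormal set of vectors, $\sum_v\delta_v^2\le\delta^2$. Combining Lemma 3, (4), and (8) therefore yields
$$\begin{aligned}F_0(m,C)\ge{}&\frac d2+\frac{\delta^2}2+\ell\theta^2d'\Big(1-a-\frac{an^2}{\sqrt k}\Big)\\&-\ell\theta(1+an)(\gamma\theta d'+K\delta^2)-\frac{\ell^2\theta^2}{2(\ell-\beta)}\big((1+\gamma)d'+K\delta^2\big).\end{aligned}$$
For large $\nu$, the total coefficient of $\delta^2$ is nonnegative and $(1+\gamma)\ell/(\ell-\beta)\le1+2\gamma$. Hence
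$$F_0^*\ge\frac d2+\ell\theta^2d'\Big(\frac12-a-\frac{an^2}{\sqrt k}-(2+an)\gamma\Big). \tag{9}$$

**Upper bound on $F_\alpha^*$.** Take $m=0$ and $C=\operatorname{diag}(Q_{\alpha_1},\dots,Q_{\alpha_B},I)$. Then $p_{jA}$ equals $1$ if $A=\alpha_j$, and $1/k$ otherwise. Define
$$D_{jA}=\tau_{jA}(Cu)-k\theta\,\mathbf 1\{A=\alpha_j\}.$$
Lemma 3 gives $|\mathbb ED_{jA}|\le\theta+\gamma\theta k$.

To bound the variance, view $D=D_{jA}$ as a function of the $k$ coordinates of $u$ in block $j$. It satisfies $\|\nabla D\|^2=O(k)$ and $|\partial_i^2D|=O(1)$. Let $u^{(i)}$ be $u$ with coordinate $i$ set to zero. Then
$$|D(u)-D(u^{(i)})|\le|u_i|\,|\partial_iD(u^{(i)})|+O(u_i^2),\qquad|\partial_iD(u^{(i)})|\le|\partial_iD(u)|+O(|u_i|).$$
Since $u_i$ is independent of $u^{(i)}$, the Efron–Stein inequality gives
$$\operatorname{Var}D\le\sum_i\mathbb E\big(D(u)-D(u^{(i)})\big)^2=O(k_\varphi k).$$
For $k$ large, it follows that $\mathbb E|D_{jA}|\le2\gamma\theta k$.

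Choosing $x=z$ in the definition of $E_\alpha$ gives
$$E_\alpha(Cu)\le\ell\theta\Big(\frac{2\theta d'}n+\sum_{j,A}|D_{jA}|\Big).$$
Therefore
$$F_\alpha^*\le\frac d2+\ell\theta^2d'\Big(\frac2n-a+2(1+a)n\gamma\Big). \tag{10}$$

**Conclusion.** Take $k$ large enough that $an^2/\sqrt k\le\varepsilon/32$. Subtracting (10) from (9),
$$F_0^*-F_\alpha^*\ge\ell\theta^2d'\Big(\frac12-\frac2n-\frac{an^2}{\sqrt k}-4an\gamma\Big)\ge\Big(1-\frac\varepsilon4\Big)^2\,\frac{\kappa-1}2\,\eta d' .$$
For large $d$, this exceeds $td+1$. Lemma 2 completes the proof. ∎

#### A.3.5 Proof of Theorem 4

**Step 1: embed a quartic problem.** Consider a family of unit vectors $v$ with $\sum_vvv^\top\preceq5I$, and weights $|c_v|\le1$. There are at most $5d$ vectors, and $\sum_v\delta_v^2\le5\delta^2$.

For an absolute constant $\gamma$ chosen below, take $\chi$ and $K$ from Lemma 3. Define
$$f(z)=\tfrac12\|z\|^2-\beta\sum_vc_v\,\chi(\langle v,z\rangle),\qquad S(O)=\sum_vc_v\|O^\top v\|_4^4 .$$
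Choose $0<\beta\le1/(10K)$, independent of $\nu$ and $d$, so that $f$ has condition number at most $\kappa$. This is possible because the perturbation has Hessian norm at most $5\beta\|\chi''\|_\infty$.

Write $\theta=\sqrt\eta$. By Lemma 3 and (4),
$$F(0,O)\le\tfrac d2-\beta\theta\big(S(O)-5\gamma d\big),\qquad F(m,C)\ge\tfrac d2-\beta\theta\big(S(O)+5\gamma d\big). \tag{11}$$
The first inequality holds for every $O\in O(d)$, and the second for either choice of $O$ in (4).

Set $c=\beta\gamma$. If $(m,C)$ has gap at most $c\theta d$, then the polar factor $O$ of $C$ satisfies
$$S(O)\ge\max S-11\gamma d. \tag{12}$$

**Step 2: the Cholesky gap.** Let $d\ge4$ be a power of two. Take the vectors $v$ to be the rows of a normalized Hadamard matrix, with $c_v=1$. Then $S(I)=1$ and $\max S=d$. By (11), every Cholesky parameter has gap at least $\beta\theta(d-1-10\gamma d)$. This proves part 2 whenever $\gamma\le1/22$.

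**Step 3: encode a graph.** In (E4), we may assume that the graph is triangle-free. Indeed, subdividing every edge twice increases the independence number by the number of edges, and multiplies the number of vertices by at most four.

Introduce one coordinate per edge. Give each vertex $a$ a set $I_a$ of four coordinates, consisting of its incident edges and additional private coordinates. For a graph with $n$ vertices, $d\le4n$. Call two coordinates *adjacent* if they lie in a common $I_a$. Define
$$D(x)=\|x\|^4-\|x\|_4^4-12\sum_a\prod_{i\in I_a}x_i .$$
Expanding gives
$$D(x)=2\sum_{\substack{i<j\\\text{nonadjacent}}}x_i^2x_j^2+2\sum_a\ \sum_{\{ij\mid kl\}}(x_ix_j-x_kx_l)^2,$$
where the last sum runs over the three pairings of $I_a$.

The support of a zero of $D$ is pairwise adjacent. Since the graph is triangle-free, it lies in a single $I_a$. The unit zeros are therefore of two kinds:

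- the signed coordinate vectors;
- the vectors *of type $a$*, whose entries on $I_a$ are $\pm\frac12$ with positive product.

Up to sign, there are four vectors of each type, and they are orthonormal. Vectors of distinct types have inner product $\pm\frac14$ if the vertices are adjacent, and $0$ otherwise.

**Step 4: stability of the zeros.** We claim that for each $r>0$ there is $s\in(0,\frac12]$, independent of the graph, such that every unit $x$ with $D(x)\le s$ is within $r$ of a unit zero.

Each coordinate has at most six neighbors, so $1-D(x)\le7\max_ix_i^2$. The largest coordinate thus satisfies $x_i^2\ge1/14$. Consequently, the squared mass of $x$ outside $i$ and its neighbors is at most $7s$.

This neighborhood is either one set $I_a$ or the union of two such sets sharing a coordinate. By triangle-freeness, every other $I_{a'}$ meets it in at most one coordinate. Restricting $x$ to the neighborhood therefore does not increase $D$, and there $D$ is one of two fixed polynomials. Compactness proves the claim.

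**Step 5: recover the independence number.** Fix $r<1/8$. On the unit sphere, put
$$\Gamma(x)=\tfrac43\big(1-\|x\|_4^4\big)-\tfrac2sD(x).$$
This equals $0$ at coordinate vectors and $1$ at typed vectors. Let $\Gamma(O)$ denote its sum over the columns of $O$, and let $\iota$ be the independence number. We claim that
$$4\iota\le\max_{O\in O(d)}\Gamma(O)\le4\iota+6rd. \tag{13}$$

For the lower bound, take four vectors of each type in a maximum independent set, and complete the basis with coordinate vectors.

For the upper bound, columns with $D>s$ contribute negatively. Round every other column to a unit zero within distance $r$. Its contribution is at most that of the zero plus $6r$, since $\|\cdot\|_4^4$ is $4$-Lipschitz on the unit ball. The rounded columns have inner products of magnitude at most $2r<1/4$. Their types therefore form an independent set, and each type occurs at most four times. This proves (13).

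It remains to express $\Gamma$ through $S$. For the eight sign patterns $\sigma$ on $I_a$, taken modulo a global sign, let $v_{a\sigma}=\sigma/2$. Then
$$12\prod_{i\in I_a}x_i=\sum_\sigma\Big(\prod_i\sigma_i\Big)\langle v_{a\sigma},x\rangle^4 .$$
These eight vectors form two orthonormal bases of $\mathbb R^{I_a}$, and each coordinate lies in at most two sets $I_a$. Together with the coordinate vectors, they satisfy $\sum_vvv^\top\preceq5I$.

Give $v_{a\sigma}$ the weight $\prod_i\sigma_i$, and give each coordinate vector the weight $1-2s/3$. Then
$$\Gamma(O)=\big(\tfrac43-\tfrac2s\big)d+\tfrac2sS(O).$$
By (12) and (13), evaluating $\Gamma$ at the polar factor of any solution with gap at most $c\theta d$ estimates $4\iota$ within $(6r+22\gamma/s)d$. This evaluation takes polynomial time to the required precision. Choosing first $r$ and then $\gamma$ as small absolute constants solves the problem in (E4), which proves part 1. ∎
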